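# DISTANCE SELECTION UNDER WEAK-STRONG ORACLES: THE QUERY COMPLEXITY OF EVERY RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the weak-strong oracle model, exact distances in an $n$-point metric are expensive, and cheap $\alpha$-approximate distances are corrupted with probability $p<\frac12$. A constant-factor estimate of the smallest distance is known to cost $\Theta(n^2)$ exact queries, while $O(\log^2 n)$ suffice for the largest. We determine the cost of every rank in between.

Write $\ell-1$ greedily as $\binom{a_1}{2}+\binom{a_2}{2}+\cdots$ and let $f=\max\{0,\,n-\sum_i a_i\}$. Up to an additive constant, the $\ell$-th smallest distance costs $\Theta(f^2)$ exact queries. In particular, one rank can be free while the next costs $\Theta(n)$.

For the $\beta$-quantile, we also determine the cost when the rank may be off by $t$. It is $\tilde\Theta(\min\{n^2,n^3/t^2\})$ until $t$ reaches the sharp threshold
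$$t^*=\frac{(1-\sqrt\beta)\,n\ln n}{(1-2p)\ln\frac{1-p}{p}},$$
where it falls from nearly linear to zero.

## 1 Introduction

Learning algorithms often take their length scale from the sorted list of pairwise distances. The median sets a kernel bandwidth, a low quantile sets a neighborhood radius, and a high quantile gives a diameter that ignores a few outliers. When each distance requires a call to a large model, forming this list is too costly.

The weak-strong oracle model of Bateni et al. (2024) adds a cheap but unreliable source of distances. We use the $\alpha$-WSO version of Anonymous (2027), in which an $n$-point metric $(\mathcal X,d)$ is accessed in two ways:

- The **strong oracle** $\mathcal{SO}$ reveals $d(x,y)$ at unit cost.
- The **weak oracle** $\mathcal{WO}_\alpha$ is free. Each pair is independently corrupted with probability at most $p$, in which case an adversary chooses the response. All other responses are within a factor $\alpha$ of the truth.

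Let $\delta_1\le\dots\le\delta_N$ be the $N=\binom n2$ distances. Anonymous (2027) show that the two ends of this list behave in opposite ways. The diameter $\delta_N$ has a $(2\alpha^2+1)$-approximation with $O(\log^2n)$ strong queries, but any finite approximation of $\delta_1$ needs $\Omega(n^2)$. They name these regimes *Max-Rigidity* and *Min-Fluidity*. Their results leave the other $N-2$ entries unclassified.

> *Where in the sorted list of distances does Min-Fluidity give way to Max-Rigidity? How much error in the rank must we accept before strong queries become unnecessary?*

## 2 Our Contributions

The answer to the first question depends on the arithmetic of the rank. Place points into disjoint blocks that contain exactly $\ell-1$ pairs in total, making each block as large as possible in turn. The number of points used is $g(\ell-1)$, where $g(0)=0$ and, for $j\ge1$,
$$g(j)=a+g\big(j-\tbinom a2\big),\qquad a=\max\{b:\tbinom b2\le j\}.$$
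The number of *leftover points* is
$$f(n,\ell):=\max\{0,\;n-g(\ell-1)\}.$$
Estimating $\delta_\ell$ turns out to cost the same as finding a closest pair among this many points.

**Theorem 2.1** (Informal selection result; Theorems 3.3 and 4.1)**.** *Fix $p\in(0,\frac12)$ and $c\ge24\alpha^2$. Let $Q(n,\ell)$ be the number of strong queries needed to estimate $\delta_\ell$ within factor $c$. Uniformly over all $n$ and $\ell$,*
$$Q(n,\ell)+1=\Theta\big(f(n,\ell)^2+1\big).$$
*The algorithm runs in polynomial time.*

Thus there is no single transition point. For $k\ge2n^{3/2}$, the $k$-th largest distance costs $\Theta(k^2/n^2)$. Closer to the top of the list, free ranks and expensive ranks alternate in bands. In total, $(\frac{2\sqrt2}{3}+o(1))n^{3/2}$ ranks are free.

For the second question, call $\hat\delta$ a *$(c,t)$-estimate* if $\delta_\ell\le\hat\delta\le c\,\delta_{\ell+t}$. Put
$$\kappa:=\mathrm{KL}(1-p\,\|\,p)=(1-2p)\ln\tfrac{1-p}{p},\qquad L:=\frac{\ln n}{\kappa}.$$

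**Theorem 2.2** (Informal rank-slack result; Theorems 5.3–5.5)**.** *Fix $p\in(0,\frac12)$, $\beta,\varepsilon\in(0,1)$ and $c\ge256\alpha^4$. Let $\ell=\lceil\beta N\rceil$ and $t^*=(1-\sqrt\beta)nL$. For large $n$, the strong-query complexity of a $(c,t)$-estimate is*
$$\begin{cases}\tilde\Theta\big(\min\{n^2,\;n^3/t^2\}\big),&1\le t\le(1-\varepsilon)t^*,\\[2pt] 0,&t\ge(1+\varepsilon)t^*.\end{cases}$$
*In the second case, $c=16\alpha^2$ suffices.*

For the median distance at $p=\frac13$, the threshold is $3(1-2^{-1/2})\,n\log_2n$. The algorithms behind Theorem 2.2 use exhaustive search, so that theorem concerns queries only.

## 3 Max-Rigidity at Every Rank

Given $n$ and $\ell$, define $a$, $m$ and $\ell'$ by
$$\tbinom a2<\ell\le\tbinom{a+1}2,\qquad m=n-a,\qquad \ell'=\ell-\tbinom a2\in[1,a].$$
Suppose the input is a tight cluster of $a$ points together with $m$ remote outliers. Then $\delta_\ell$ depends on the $\ell'$-th smallest distance among the outliers. Our algorithm turns this observation into a recursion for arbitrary metrics.

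### 3.1 Scoring the Points

We start from the anchor medians of Bateni et al. (2024) and Anonymous (2027). Let $\tau=(1-2p)/4$ and $h=\lceil C\ln(n/\eta)\rceil$, where $\eta\le\frac13$ is the failure probability and $C=C(p)$ is large. Sample a uniform set $A$ of $h$ anchors.

Let $M(x)$ be the median weak response from $x$ to $A$. Let $\hat r$ be the maximum, over disjoint $S,T\subseteq A$ with $|S|,|T|\ge\tau h$, of the median weak response between $S$ and $T$. The *score* of $x$ is
$$\sigma(x):=3\alpha\max\{M(x),\hat r\}.$$

For the analysis, write $\delta=\delta_\ell$. Fewer than $N-\binom a2\le m(n-1)$ pairs are longer than $\delta$. Hence some point has fewer than $2m$ points at distance greater than $\delta$. Let $z$ be the first such point, and call the ball of radius $\delta$ around $z$ the *core*.

**Lemma 3.1** (Scores)**.** *If $n\ge h$ and $m\le\tau^2n/16$, then on an event $\mathcal E$ of probability at least $1-\eta/(2n^2)$, all $x,y$ satisfy*
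$$d(x,y)\le\max\{\sigma(x),\sigma(y)\},\qquad \sigma(x)\le3\alpha^2\max\{2\delta,\;d(x,z)+\delta\}.$$
*For a given metric, $\mathcal E$ depends only on the anchors and on which pairs are corrupted.*

The next lemma shows that distant points must supply short pairs among themselves.

**Lemma 3.2** (Outlier count)**.** *Suppose $4m\le n$, and let every point of $H$ be farther than $3\delta$ from $z$. Then at least $\ell-\binom{n-|H|}2$ pairs inside $H$ have length at most $\delta$.*

### 3.2 A Recursive Estimator

**Algorithm 1** $\mathrm{Select}(\mathcal X,\ell)$, with $n,a,m,\ell',h$ computed for the current call

1. If $\ell>\binom n2$, **return** $\infty$.
2. If $n<h$ or $m>\tau^2n/16$, query $\mathcal{SO}$ on all pairs and **return** $\delta_\ell$.
3. Compute the scores and sort them as $\sigma_1\ge\dots\ge\sigma_n$.
4. If $\ell\le\binom{a-1}2+\binom{m+1}2$, let $O$ be the $2m$ highest-scoring points and query $\mathcal{SO}$ on all pairs in $O$. Set $\hat d=d$ on these pairs and $\hat d(x,y)=\max\{\sigma(x),\sigma(y)\}$ on all others. **Return** the $\ell$-th smallest value of $\hat d$.
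5. Otherwise, let $O$ be the $m$ highest-scoring points and **return**
$$\min\big\{\sigma_m,\ \max\{2\sigma_{m+1},\ \mathrm{Select}(O,\ell')\}\big\}.$$

Step 5 only clips the recursive answer, so the approximation factor does not grow with the depth. The adversary can influence $O$, and the corruptions inside $O$ need not be independent. We show, however, that whenever the recursive answer matters, the metric alone determines $O$.

**Theorem 3.3** (Selection algorithm)**.** *Algorithm 1 makes $O(f(n,\ell)^2+\log^2\frac1\eta)$ strong queries and runs in time $\mathrm{poly}(n/\eta)$. With probability at least $1-\eta$, its output lies in $[\delta_\ell,\,24\alpha^2\delta_\ell]$.*

The quadratic dependence on $\alpha$ is necessary. At $\ell=N$ we have $f=0$, and every factor below $2\alpha^2$ costs $\Omega(n)$ queries (Anonymous, 2027, Theorem 4.8).

## 4 Lower Bound from Leftover Points

### 4.1 The Greedy Baseline

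Fix $B>c$ and suppose $f(n,\ell)>0$. The *greedy baseline* has distance $1$ inside each greedy block for $\ell-1$, and distance $B$ on all other pairs. Exactly $\ell-1$ pairs are short, so $\delta_\ell=B$. Contracting any pair of leftover points to length $1$ gives a metric with $\delta_\ell=1$. The contraction argument of Anonymous (2027) therefore applies to the leftover points.

**Theorem 4.1** (Leftover barrier)**.** *For every finite $c$, estimating $\delta_\ell$ within factor $c$ requires $\Omega(f(n,\ell)^2)-O(1)$ strong queries.*

### 4.2 Applications

Table 1 evaluates Theorem 2.1 at several ranks. The calculations are in Section D.

Table 1: Strong-query complexity for large $n$, up to an additive constant.

| Rank $\ell$ | Leftover points | Strong queries |
|---|---|---|
| $\lceil\beta N\rceil$, fixed $\beta\in(0,1)$ | $(1-\sqrt\beta+o(1))n$ | $\Theta(n^2)$ |
| $N+1-k$, with $k\ge2n^{3/2}$ | $\Theta(k/n)$ | $\Theta(k^2/n^2)$ |
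| $\binom{n-j}2$, with $0\le j\le\sqrt n$ | $0$ | $0$ |
| $\binom{n-j}2+1$, with $1\le j\le\sqrt n$ | $j$ | $\Theta(j^2)$ |

**Corollary 4.2** (Counting the rigid ranks)**.** *For $c\ge24\alpha^2$ and any budget $q(n)=o(n)$, including $q=0$, the number of ranks with $Q(n,\ell)\le q(n)$ is $(\frac{2\sqrt2}3+o(1))n^{3/2}$.*

## 5 Min-Fluidity under Rank Slack

With slack $t$, the adversary must hide more than $t$ short pairs. Choosing the members of a hidden block gives it about $\ln n$ units of entropy per point, while each hidden pair costs $\kappa$. This suggests a capacity of $L$ pairs per leftover point. We prove that blocks attain this capacity and that no other geometry exceeds it.

### 5.1 Plausible Metrics

A pair $e$ *violates* a metric $d$ if $\mathcal{WO}_\alpha(e)\notin[d(e)/\alpha,\alpha d(e)]$. Let $P(S,T)$ be the set of unordered pairs $\{x,y\}$ with $x\in S$, $y\in T$ and $x\ne y$.

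Let $D=\lceil L^{5/4}\rceil$, and let $\mathcal N_d(y)$ be the $D$ points nearest to $y$, including $y$. Sets inside such neighborhoods are cheap to describe, which we record by
$$b_d(S,T):=\min_{y,y'}\big|(S\cup T)\setminus(\mathcal N_d(y)\cup\mathcal N_d(y'))\big|.$$

**Definition 5.1** (Plausible metric)**.** *A metric $d$ is* plausible *if, whenever a fraction $\theta>p$ of a nonempty $P(S,T)$ violates $d$,*
$$|P(S,T)|\cdot\mathrm{KL}(\theta\|p)\le\min\{2n,\ b_d(S,T)\ln(4n)+L^{3/2}\}.$$

The true metric is plausible with probability $1-o(1)$. Moreover, all plausible metrics have nearly the same distance distribution. Let $\Gamma_d(r)$ count the pairs of length at most $r$.

**Lemma 5.2** (Comparison)**.** *Fix $\varepsilon\in(0,1)$ and let $n$ be large. For all plausible $d,d'$ and all $r>0$:*

*(a) at most $nD$ pairs have $d'(e)\le r$ and $d(e)>16\alpha^2r$;*

*(b) if $\Gamma_{d'}(r)\ge\ell$, then $\Gamma_d(16\alpha^2r)\ge\Gamma_{d'}(r)-(f(n,\ell)+4\varepsilon n)L$.*

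**Theorem 5.3** (Estimators with slack)**.** *Fix $\varepsilon>0$. The following hold with probability $1-o(1)$.*

*(i) The weak oracle alone gives $(16\alpha^2,t)$-estimates simultaneously for all $\ell$ and all $t\ge(f(n,\ell)+\varepsilon n)L$.*

*(ii) For $1\le t\le nL$, a $(256\alpha^4,t)$-estimate can be found with $\tilde O(\min\{n^2,n^3/t^2\})$ strong queries.*

### 5.2 Planting Many Pairs

Fix $\beta,\varepsilon\in(0,1)$ and a finite $c$, and let $\ell=\lceil\beta N\rceil$. Our first construction packs the leftover points into blocks of size just below $2L$.

**Theorem 5.4** (Hidden blocks)**.** *For $t\le(1-\varepsilon)t^*$, a $(c,t)$-estimate requires $\tilde\Omega(n)$ strong queries.*

For smaller slack, we hide the size of a random matching.

**Theorem 5.5** (Hidden matching)**.** *For $t\le n/\ln n$, a $(c,t)$-estimate requires $\Omega\big(n^3/(t+\sqrt n)^2\big)$ strong queries.*

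Since $f(n,\ell)=(1-\sqrt\beta+o(1))n$ by Lemma B.1, Theorems 5.3–5.5 together give Theorem 2.2.

## A Related Work

The closest work is Anonymous (2027), which treats ranks $1$ and $N$. We know of no earlier bounds for intermediate ranks in this model. Most other work on the model concerns clustering (Bateni et al., 2024; Pradhan et al., 2026; Friggstad et al., 2026).

Bateni et al. (2024) use blocks of logarithmic size to prove an $\Omega(\log n)$ approximation barrier for spanning trees. Anand et al. (2026) match it for $p<\frac14$ by searching for a tree with few violations on every large subset. Definition 5.1 follows the same principle. Its graded description cost, which we use to obtain the exact threshold for all $p<\frac12$, is the added ingredient. Our proof of Theorem 5.4 uses the truncated second-moment method, as Arias-Castro and Verzelen (2013) do for a single dense subgraph. Here we must also handle many blocks and adaptive exact queries.

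The running time of distance selection has been studied in the plane (Wang, 2026), in graph metrics (Eppstein et al., 2015), and with rank slack (Ben Avraham et al., 2013). Our point $z$ resembles the well-positioned points of Chechik et al. (2015). The possible numbers of pairs inside the blocks of a partition were studied by Reznick (1989) and by Savitt and Stanley (2000), and greedy expansions are a standard tool for such questions.

## B Mathematical Setting and Definitions

Weak responses are persistent. The adversary may know the metric and the corrupted set, and it may adapt to the algorithm. We set $\mathcal{WO}_\alpha(x,x)=0$ and regard this response as uncorrupted. Ties are broken by a fixed order of the points.

Query complexity is the worst-case number of strong pair queries needed for success probability $\frac23$ against every metric and legal weak oracle. An estimate within factor $c$ is a $(c,0)$-estimate, and we always assume $\ell+t\le N$.

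Implicit constants may depend on $p$, $\beta$ and $\varepsilon$. Tildes hide powers of $\ln n$, and $\mathrm{KL}$ is the divergence between Bernoulli laws. We write $\mathcal B_d(x,r)$ for a closed ball. The $j$-th smallest distance inside $O$ is $\delta_j(O)$, which is $\infty$ if $j>\binom{|O|}2$.

**Lemma B.1** (Greedy expansion)**.** $\sqrt{2j}\le g(j)\le\sqrt{2j}+1+6(2j)^{1/4}$.

*Proof.* The lower bound follows from $j\le\binom{g(j)}2$. The first block has $a\le\sqrt{2j}+1$ points and leaves at most $a-1\le\sqrt{2j}$ pairs, so it suffices to show $g(j)\le6\sqrt j$. For $j\le9$ this follows from $g(j)\le2j$. For $j>9$, induction gives $g(j)\le\sqrt{2j}+1+6(2j)^{1/4}\le6\sqrt j$. □

## C Additional Details for Max-Rigidity

*Proof of Lemma 3.1.* Let $\mathcal E$ be the event that:

1. every point has at most $(\frac12-\tau)h$ corrupted pairs to $A$;
2. between any disjoint $S,T\subseteq A$ of size at least $\tau h$, at most a $\frac12-\tau$ fraction of pairs is corrupted;
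3. at most $\tau^2h/4$ anchors lie outside the core.

We have $\frac12-\tau=p+\tau$, and at most a $\tau^2/8$ fraction of all points lies outside the core. By Hoeffding's inequality, $\mathcal E$ fails with probability at most
$$ne^{-2\tau^2h}+3^he^{-2\tau^4h^2}+e^{-\tau^4h/32},$$
which is at most $\eta/(2n^2)$ for large $C$.

On $\mathcal E$, consider any list whose median we take. At least a $\tau$ fraction of its entries is uncorrupted and at most the median. The same holds for entries at least the median.

Thus $x$ has a set $S$ of at least $\tau h$ anchors within distance $\alpha M(x)$, and $y$ has a corresponding set $T$. Either $S$ and $T$ intersect, or some pair between them has length at most $\alpha\hat r$. In both cases $d(x,y)\le\alpha(M(x)+\hat r+M(y))$, which gives the first inequality.

By item 3, some core anchor has an uncorrupted response from $x$ that is at least $M(x)$. Hence $M(x)\le\alpha(d(x,z)+\delta)$. For $S,T$ as in item 2, at most a $\tau/2$ fraction of the pairs has an endpoint outside the core. Some uncorrupted core pair therefore has a response at least the median, so $\hat r\le2\alpha\delta$. □

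*Proof of Lemma 3.2.* The set $H$ avoids the core, so $|H|<2m$, while the core has more than $2m$ points. To each $y\notin H$ we assign $|H|$ pairs longer than $\delta$. If $d(y,z)\le2\delta$, take the pairs from $y$ to $H$. Otherwise, take $|H|$ pairs from $y$ to the core.

No pair is assigned twice. A pair of the first kind has $y$ as its only endpoint outside $H$. A pair of the second kind avoids $H$ and has $y$ as its only endpoint outside the core.

There are $\binom{n-|H|}2+|H|(n-|H|)$ pairs not inside $H$, so at most $\binom{n-|H|}2$ of them have length at most $\delta$. In total, at least $\ell$ pairs have length at most $\delta$. □

*Proof of Theorem 3.3.* Steps 1 and 2 are exact. Consider a call that reaches Step 3 and satisfies $\mathcal E$. Put
$$O^+=\{x:d(x,z)>3\delta\},\qquad H=\{x:\sigma(x)>12\alpha^2\delta\}.$$
By Lemma 3.1, $H\subseteq O^+$.

**Step 4.** Since $\hat d\ge d$, the output is at least $\delta$. All $\binom{n-|H|}2$ pairs avoiding $H$ have $\hat d\le12\alpha^2\delta$. Also $|H|<2m$, so $H\subseteq O$ and $\hat d=d$ inside $H$. Lemma 3.2 now gives at least $\ell$ pairs with $\hat d\le12\alpha^2\delta$.

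**Step 5, upper bound.** If $O^+$ contained $m+1$ points, Lemma 3.2 applied to them would give $\ell-\binom{a-1}2\le\binom{m+1}2$, which is the condition of Step 4. Hence $|O^+|\le m$ and $\sigma_{m+1}\le12\alpha^2\delta$.

If $\sigma_m\le12\alpha^2\delta$, the output is small enough. Otherwise $O=O^+$, and Lemma 3.2 gives $\delta_{\ell'}(O^+)\le\delta$. So the output exceeds $24\alpha^2\delta$ only if the recursive call is made on $O^+$ and violates its own upper bound.

**Step 5, lower bound.** The $a+1$ lowest-scoring points span at least $\ell$ pairs, each of length at most $\sigma_m$. Hence $\sigma_m\ge\delta$, and the output is at least $\delta$ whenever $2\sigma_{m+1}\ge\delta$.

Otherwise $\mathcal X\setminus O$ is an $a$-point set of diameter less than $\delta/2$. There is only one such set. Indeed, two of them would intersect because $a>n/2$, and their union would span at least $\binom{a+1}2\ge\ell$ pairs shorter than $\delta$. Call the complement of this unique set $O^-$.

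Fewer than $\ell$ pairs are shorter than $\delta$, and $\binom a2$ of them avoid $O^-$. Thus $\delta_{\ell'}(O^-)\ge\delta$. So the output is below $\delta$ only if the recursive call is made on $O^-$ and violates its own lower bound.

**Failure probability.** Imagine drawing the anchors for every possible call in advance. Iterating $\mathcal X\mapsto O^+$ and $\mathcal X\mapsto O^-$, for as long as they give valid recursive calls, produces two chains that depend only on $d$ and $\ell$. By the preceding paragraphs, an incorrect output requires $\mathcal E$ to fail on one of these chains. Set sizes strictly decrease along each chain, so the failure probability is at most $2\sum_{j\ge2}\eta/(2j^2)<\eta$.

**Queries.** For $\ell\ge2$ we have
$$n-g(\ell-1)=m-g(\ell'-1).\tag{1}$$
Hence recursion preserves $f$. Moreover $f\ge m-g(\ell'-1)$, and this also holds for $\ell=1$. Only the last call makes strong queries, and we bound them using that call's parameters.

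- If $n<h$, then $n=O(\log\frac1\eta)$.
- If $m>\tau^2n/16$, then $f\ge m-O(\sqrt n)$ by Lemma B.1, so $n=O(f+1)$.
- In Step 4 we have $\ell'+a-1\le\binom{m+1}2$ and $\ell'\le a$, so $2(\ell'-1)\le(m+1)^2/2$. Lemma B.1 gives $f\ge(1-2^{-1/2})m-O(\sqrt m)$, so $m=O(f+1)$.

Each case gives the claimed bound. Finally, computing $\hat r$ examines at most $3^h=\mathrm{poly}(n/\eta)$ pairs of sets. □

## D Additional Details for Lower Bounds

*Proof of Theorem 4.1.* We repeat the argument of Anonymous (2027, Corollary 5.3) on the greedy baseline. Assume $f\ge2$, and let $K=\binom f2$ count the pairs of leftover points. On each such pair of true length $B$, the weak oracle independently answers $1$ with probability $p$. All other answers are truthful.

Let $Z$ be the set of leftover pairs answered $1$. When a uniformly random leftover pair is contracted, the likelihood ratio of $Z$ against the baseline is $|Z|/(pK)$. By Cauchy–Schwarz, the two laws of $Z$ are within total variation $\frac12(pK)^{-1/2}$.

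Given $Z$, the contracted pair is uniform in $Z$. Hence $q$ strong queries find it with probability at most $\mathbb E[q/|Z|]\le q/(pK)$. A correct algorithm distinguishes the two cases, so $\frac12(pK)^{-1/2}+q/(pK)\ge\frac13$. □

*Proof of Table 1 and Corollary 4.2.* The first row follows from Lemma B.1 and the last from the definition of $g$.

In the second row, $N-\binom{a+1}2<k\le N-\binom a2$. This gives $m=\Theta(k/n)$ and $m\ge k/n\ge2\sqrt n$. Since $g(\ell'-1)\le(1+o(1))\sqrt{2n}$, we get $f=\Theta(m)$.

Suppose $\ell'>\binom m2$ and $n$ is large. Then $m=O(\sqrt n)$, and the algorithm reaches Step 5, whose recursive call returns $\infty$. No strong query is made. This covers the third row, where $m=j+1$ and $\ell'=n-j-1$, and where (1) gives $f=0$. The number of ranks with $\ell'>\binom m2$ is
$$\sum_{m\ge1}\max\{0,\;n-m-\tbinom m2\}=\big(\tfrac{2\sqrt2}3+o(1)\big)n^{3/2}.$$

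Conversely, $Q=o(n)$ forces $f=o(\sqrt n)$. By (1) and Lemma B.1, this requires $m=O(\sqrt n)$ and $\ell'\ge\binom m2-o(n)$. Only $o(n^{3/2})$ further ranks satisfy these conditions. □

## E Additional Details for Rank Slack

### E.1 Proofs for the Estimators

**Lemma E.1.** *The true metric is plausible with probability $1-o(1)$.*

*Proof.* Only corrupted pairs violate the true metric. For fixed $(S,T)$, the Chernoff bound shows that the corrupted fraction $\theta$ satisfies $\theta>p$ and $|P(S,T)|\,\mathrm{KL}(\theta\|p)>x$ with probability at most $e^{-x}$.

There are $4^n$ choices of $(S,T)$, and at most $n^24^{2D}(3n)^b$ of them have $b_d(S,T)=b$. The failure probability is therefore at most
$$4^ne^{-2n}+n^24^{2D}e^{-L^{3/2}}\sum_{b\ge0}(3/4)^b=o(1).\qquad\square$$

Fix plausible metrics $d$ and $d'$. A pair is *shared* if it violates neither. A shared pair satisfies $d(e)\le\alpha^2d'(e)$.

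**Lemma E.2** (Shared pairs)**.** *There is $\gamma=\gamma(p,\varepsilon)>0$ such that, for large $n$, at least a $\gamma$ fraction of $P=P(S,T)$ is shared if either*

*(i) $|P|\ge nL^{1/4}$, or*

*(ii) $|P|\ge\max\{L^{7/4},\ L^{9/8}\,b_{d'}(S,T),\ (1+\frac\varepsilon2)L\,b_d(S,T)\}$.*

*Proof.* In case (i), each metric is violated by at most a $p+o(1)$ fraction of $P$, and $2p<1$.

In case (ii), the same bound holds for $d'$. For $d$, the violating fraction $\theta$ is at most $p$ or satisfies $\mathrm{KL}(\theta\|p)\le\kappa/(1+\frac\varepsilon2)+o(1)$. The divergence increases on $[p,1]$ and equals $\kappa$ at $1-p$. Hence $\theta\le1-p-2\gamma$ for some constant $\gamma>0$. □

*Proof of Lemma 5.2.* Put $\rho=4\alpha^2r$, $K=(1+\varepsilon)L$ and $\xi=\varepsilon^2/2$. Let $F$ be the graph of pairs with $d'\le r$ and $d>4\rho$. We repeatedly use the fact that a shared pair with $d'\le4r$ has $d\le\rho$.

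**Step 1: large balls have few exceptions.** We make two claims.

- If $|\mathcal B_{d'}(x,2r)|\ge D/3$, then for some $w$, fewer than $K$ points of $\mathcal B_{d'}(x,2r)$ lie outside $\mathcal B_d(w,2\rho)$.
- If $|\mathcal B_{d'}(x,r)|\ge\xi n$, then for some $w$, fewer than $\sqrt L$ points of $\mathcal B_{d'}(x,3r)$ lie outside $\mathcal B_d(w,2\rho)$.

For the first claim, let $Y$ be the $\lceil D/3\rceil$ points nearest to $x$ under $d'$. Then $P(Y,Y)$ satisfies (ii), with $b_{d'}=0$ and $b_d\le|Y|$. So some $w\in Y$ forms shared pairs with a set $Y_0\subseteq Y$ of size $\Omega(D)$, and $Y_0\subseteq\mathcal B_d(w,\rho)$.

Suppose $E$ consists of $\lceil K\rceil$ exceptional points. Then $P(E,Y_0)$ has no shared pair. However, it satisfies (ii), because it has $|E||Y_0|$ pairs, $b_{d'}\le|E|$, and $b_d\le(1+o(1))|Y_0|$. This is a contradiction.

The second claim follows in the same way from (i), with $Y=\mathcal B_{d'}(x,r)$ and $|E|=\lceil\sqrt L\rceil$.

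**Step 2: dense subgraphs of $F$ avoid large balls.** Let $F'\subseteq F$ have minimum degree greater than $K$. We claim that every vertex $x$ of $F'$ has $|\mathcal B_{d'}(x,2r)|<D/3$.

Otherwise, take $w$ from Step 1. Then $x$ has an $F'$-neighbor $u\in\mathcal B_d(w,2\rho)$, and $u$ has an $F'$-neighbor $u'$ in the same ball. This gives $d(u,u')\le4\rho$, contrary to the definition of $F$.

A graph with more than $nD$ edges has a subgraph of minimum degree greater than $D$, which the claim excludes. This proves (a).

**Step 3: the sharp density.** Let
$$Z=\{x:\ |\mathcal B_{d'}(x,r)|<D/3\ \text{ and }\ |\mathcal B_d(x,3\rho)|\ge D\}.$$
We claim that every $U\subseteq\mathcal X\setminus Z$ spans at most $K|U|$ edges of $F$.

Otherwise, repeatedly delete vertices of degree at most $K$. This leaves a subgraph $F'$ with minimum degree above $K$ and a vertex $x$ of degree above $2K$. By Step 2, $\mathcal B_{d'}(x,2r)\subseteq\mathcal N_{d'}(x)$. By Step 2 and the definition of $Z$, every vertex $u$ of $F'$ has $\mathcal B_d(u,3\rho)\subseteq\mathcal N_d(u)$. All sets to which we apply (ii) below lie in $\mathcal B_{d'}(x,2r)$. They therefore have $b_{d'}=0$, and their shared pairs have $d\le\rho$.

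Let $S$ be the neighborhood of $x$ in $F'$. Let $A$ be the set of $u\in S$ for which $S_u:=S\cap\mathcal B_d(u,\rho)$ has at least $\gamma|S|/4$ points.

First, $A$ has $d$-diameter at most $3\rho$. If $u,u'\in A$ were farther apart, then $P(S_u,S_{u'})$ would have $\Omega(L^2)$ pairs, $b_d=0$, and no shared pair, contradicting (ii). In particular, $A\subseteq\mathcal N_d(u)$ for every $u\in A$.

Second, $|A|<K$. Otherwise, let $T$ be the $F'$-neighborhood of some $u\in A$. Every pair between $A$ and $T$ has $d>4\rho-3\rho=\rho$, so none is shared. But $|P(A,T)|\ge K|T|\ge K^2$ and $b_d(A,T)\le|T|$, again contradicting (ii).

Hence $T:=S\setminus A$ has more than $K$ points. The set $P(T,S)$ satisfies (ii), since $b_d(T,S)\le|T|$ and
$$|P(T,S)|\ge\tfrac12|T|(|S|-1)\ge(K-\tfrac12)|T|.$$
By the definition of $A$, fewer than $\gamma|T||S|/4\le\gamma|P(T,S)|$ of its pairs have $d\le\rho$. This contradiction proves the claim.

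**Step 4: counting.** Call $x$ *giant* if $|\mathcal B_{d'}(x,r)|\ge\xi n$. Take a maximal set of giant points with pairwise $d'$-distances above $2r$. It has at most $1/\xi$ members, and every edge of $F$ at a giant point lies inside $\mathcal B_{d'}(y,3r)$ for some member $y$. By Step 1, that edge touches one of fewer than $\sqrt L$ exceptional points for $y$. So there are at most $n\sqrt L/\xi$ such edges.

If there are $G$ giant points, then $\ell\le G^2/2+\xi n^2$. By Lemma B.1,
$$n-G\le n-\sqrt{2\ell}+\varepsilon n\le f+\varepsilon n+O(\sqrt n).$$

At most $|Z|D/3$ edges of $F$ touch $Z$. On the other hand, each point of $Z$ lies in at least $2D/3$ pairs with $d\le3\rho$ and $d'>r$. So at least $|Z|D/3$ pairs are counted by $\Gamma_d(4\rho)$ but not by $\Gamma_{d'}(r)$, and these offset the edges at $Z$. Applying Step 3 to the remaining points gives
$$\Gamma_{d'}(r)-\Gamma_d(4\rho)\le K(n-G)+n\sqrt L/\xi\le(f+4\varepsilon n)L.\qquad\square$$

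*Proof of Theorem 5.3.* Query every weak response, and assume that the true metric $d$ is plausible. Put $c_0=16\alpha^2$.

(i) Return $c_0\inf_{d'}\delta_{\ell+t}(d')$, where $d'$ ranges over plausible metrics. Taking $d'=d$ gives the upper bound. For the lower bound, apply Lemma 5.2(b) with $\varepsilon/4$ and $r=\delta_{\ell+t}(d')$. It gives $\Gamma_d(c_0r)\ge\ell$ for every plausible $d'$.

(ii) Fix any plausible $d'$, and define
$$F_1(r)=\{e:d(e)\le r,\ d'(e)>c_0r\},\qquad F_2(r)=\{e:d'(e)\le c_0r,\ d(e)>c_0^2r\}.$$
By Lemma 5.2(a), both sets have size at most $nD$. The quantity $J(r)=\Gamma_{d'}(c_0r)+|F_1(r)|-|F_2(r)|$ satisfies $\Gamma_d(r)\le J(r)\le\Gamma_d(c_0^2r)$.

Query $\mathcal{SO}$ on each pair independently with probability $\pi=\min\{1,\,CnD\ln n/t^2\}$. Abort if more than $2\pi N$ pairs are chosen, which has probability $o(1)$. As $r$ varies, only $O(n^2)$ distinct sets $F_i(r)$ occur. By Bernstein's inequality, the sample estimates all their sizes within $t/4$ with probability $1-o(1)$.

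We obtain $\hat J$ with $|\hat J-J|\le t/2$ everywhere. Let $r$ be least with $\hat J(r)\ge\ell+t/2$. Then $r\le\delta_{\ell+t}$ and $\Gamma_d(c_0^2r)\ge\ell$, so we return $c_0^2r$. □

### E.2 Proof of Theorem 5.4

**Construction.** Start from the greedy baseline. Let $s=\lfloor(2-\varepsilon)L\rfloor$ and $R=\lfloor(1-\frac\varepsilon2)f/s\rfloor$. Let $V_1$ be the set of leftover points. For $i=1,\dots,R$, choose a uniform $s$-set $S_i\subseteq V_i$ and put $V_{i+1}=V_i\setminus S_i$. Every $V_i$ has $\Theta(n)$ points.

In *world $i$*, all pairs inside each of $S_1,\dots,S_i$ are contracted to length $1$. On leftover pairs, the weak oracle independently answers $1$ or $B$. The probability of answering $1$ is:

- $1-p$ inside $S_k$, for $k\le i$;
- $p-\Delta_k$ between $S_k$ and $V_{k+1}$, for $k\le i$, where $\Delta_k=\dfrac{(1-2p)(s-1)}{2|V_{k+1}|}$;
- $p$ inside $V_{i+1}$.

All other answers are truthful. Each answer is wrong with probability at most $p$, so the oracle is legal. The correction $\Delta_k$ keeps the expected number of answers equal to $1$ unchanged.

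In world $0$ we have $\delta_\ell=B$. World $R$ has $R\binom s2=((1-\frac\varepsilon2)^2+o(1))t^*\ge t+1$ additional short pairs, so there $\delta_{\ell+t}=1$. The output laws of a correct algorithm in these two worlds are thus at total variation distance at least $\frac13$. We show that, with $q$ strong queries, consecutive worlds are within
$$\tilde O\Big(n^{-3/2}+\frac{q+\sqrt{qn}}{n^2}\Big).\tag2$$
Summing over at most $n$ steps then gives $q=\tilde\Omega(n)$.

**One step.** Condition on $S_1,\dots,S_{i-1}$, the algorithm's coins, and the weak answers on pairs not inside $V=V_i$. These have the same law in worlds $i-1$ and $i$. Write $v=|V|$ and $\Delta=\Delta_i=\tilde O(1/n)$.

Let $W$ be the graph of pairs in $V$ answered $1$. In world $i-1$ its law is $\mu=G(V,p)$. In world $i$, given $S_i=S$, it has a product law $\mu_S$ with edge probabilities $p+a_S(e)$. By symmetry and the choice of $\Delta$, we have $\mathbb E_S\,a_S(e)=0$ for every $e$.

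Let $\lambda_S=d\mu_S/d\mu$. A pair $e\subseteq S$ contributes to $\lambda_S$ the factor $\lambda_e$, equal to $\frac{1-p}p$ if $e\in W$ and to $\frac p{1-p}$ otherwise. We have $\mathbb E_\mu\lambda_e^2=1+\chi$, where $\chi=\frac{(1-2p)^2}{p(1-p)}$.

**Truncation.** Let $\mathcal T_S$ be the event that $\prod_{e\subseteq J}\lambda_e\le n^{(1-\varepsilon/4)|J|}$ for all $J\subseteq S$. Under $\mu_S$, the logarithm of this product is a sum of $\binom{|J|}2$ independent bounded terms. Its mean is $\binom{|J|}2\kappa\le(1-\frac\varepsilon2)|J|\ln n$. By Hoeffding's inequality, $\mathcal T_S$ fails with probability at most $2^se^{-\Omega(\ln^2n)}=n^{-\omega(1)}$. Define
$$\tilde\lambda_S=\lambda_S\mathbf 1_{\mathcal T_S},\qquad\Lambda=\mathbb E_S\tilde\lambda_S,\qquad\Lambda_e=\mathbb E_S[\tilde\lambda_S\mid e\subseteq S].$$

**Second moments.** Let $S,S'$ be independent, with $J=S\cap S'$ and $j=|J|$. Put
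$$x_e=\frac{a_S(e)a_{S'}(e)}{p(1-p)},\qquad\Phi=\mathbb E_\mu[\tilde\lambda_S\tilde\lambda_{S'}]\le\prod_e(1+x_e).$$
Inside $J$ we have $x_e=\chi$. At most $2js$ pairs lie inside one of the two sets and cross the other, and at most $jv+s^2$ pairs cross both. Hence
$$\sum_{e\not\subseteq J}|x_e|=O\big(js\Delta+(jv+s^2)\Delta^2\big).$$
This is always $\tilde O(n^{-1})$, and it is $\tilde O(n^{-2})$ when $j=0$. Expanding the product gives
$$\Phi\le1+\sum_ex_e+\tilde O(n^{j-3})\qquad\text{for }j\le2.\tag3$$
For every $j$, we also have
$$\Phi\le2\min\big\{(1+\chi)^{\binom j2},\ n^{(1-\varepsilon/4)j}\big\},\tag4$$
where the second bound uses $\mathcal T_S$ to bound one copy of $\prod_{e\subseteq J}\lambda_e$.

Overlap $j$ has probability at most $(s^2/v)^j$. Use the first bound in (4) for $3\le j<20/\varepsilon$ and the second for larger $j$. Overlaps $j\ge3$ then contribute $\tilde O(n^{-3})$ to $\mathbb E\Phi$.

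The quantity $1+\sum_ex_e$ is nonnegative and has mean $1$. By (3), overlaps $j\le2$ contribute at most $1+\tilde O(n^{-3})$. Since $\mathbb E_\mu\Lambda^2=\mathbb E\Phi$ and $\mathbb E_\mu\Lambda=1-n^{-\omega(1)}$,
$$\mathbb E_\mu(\Lambda-1)^2=\tilde O(n^{-3}).\tag5$$

Conditioned on $e\subseteq S\cap S'$, overlap $j$ has probability at most $(s^2/v)^{j-2}$. The same bounds give $\mathbb E_\mu\Lambda_e^2\le1+\chi+\tilde O(n^{-1})$. Also $\mathbb E_\mu[\Lambda_e\lambda_e]=1+\chi-n^{-\omega(1)}$. Therefore
$$\mathbb E_\mu(\Lambda_e-\lambda_e)^2=\tilde O(n^{-1}).\tag6$$

**Strong queries.** By (5), the two laws of $W$ are within total variation $\tilde O(n^{-3/2})$. Let $\mathcal Q(W)$ be the set of pairs in $V$ that the algorithm queries when all strong answers come from world $i-1$. Its execution in world $i$ departs from this one only if some pair of $\mathcal Q(W)$ lies inside $S$. Up to $n^{-\omega(1)}$, that has probability at most
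$$\frac{s^2}{v^2}\,\mathbb E_\mu\sum_{e\in\mathcal Q(W)}\Lambda_e\ \le\ \frac{s^2}{v^2}\Big(\frac qp+\sqrt{q\textstyle\sum_e\mathbb E_\mu(\Lambda_e-\lambda_e)^2}\Big),$$
by Cauchy–Schwarz. Together with (6), this proves (2). □

### E.3 Proof of Theorem 5.5

**Construction.** Reserve a set $V$ of $v=\lfloor(1-\sqrt\beta)n/2\rfloor$ points. For $\zeta\in[p/8,p/4]$, draw $W\sim G(V,p/2)$. Form $H$ by keeping each edge of $W$ with probability $\pi=2\zeta/(pv)\le1/(2v)$. Let $I(H)$ be the set of isolated edges of $H$.

Give the pairs in $I(H)$ length $1$, and give all other pairs touching $V$ length $B$. Inside $V$, the weak oracle answers $1$ on $W$ and $B$ elsewhere. All other answers are truthful.

Since $H\sim G(V,\zeta/v)$,
$$\mathbb E|I(H)|=\tbinom v2\tfrac\zeta v\big(1-\tfrac\zeta v\big)^{2(v-2)}.$$
Its derivative in $\zeta$ is $\Omega(n)$. Changing one edge changes $|I(H)|$ by at most $2$, so the Efron–Stein inequality gives variance $O(n)$.

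By Chebyshev's inequality, we can choose $\zeta_0=p/8$, $\zeta_1=\zeta_0+O((t+\sqrt n)/n)$ and an integer $u=O(n)$ with the following property. Each with probability at least $0.99$, we have $|I(H)|\le u$ under $\zeta_0$ and $|I(H)|>u+t$ under $\zeta_1$.

Outside $V$, place the greedy blocks for $\ell-1-u$, which fit by Lemma B.1. As before, pairs inside a block have length $1$ and the remaining pairs have length $B$. The two events then give $\delta_\ell=B$ and $\delta_{\ell+t}=1$, respectively. A correct algorithm therefore distinguishes $\zeta_0$ from $\zeta_1$ with constant advantage, provided the oracle is legal.

**Legality.** Fix the metric, that is, fix $I=I(H)$. Let $\phi(W)=\Pr[I(H)=I\mid W]$. For a pair $e\notin I\cup W$,
$$\phi(W+e)\le\phi(W)+\pi\Pr[I(H+e)=I\mid W].$$
If $I(H+e)=I$, then $I(H)$ consists of $I$ and at most one further edge at each endpoint of $e$. Deleting those edges gives a graph $H'$ with $I(H')=I$. The preimages of any $H'$ have total probability at most $(1+\frac{v\pi}{1-\pi})^2\le4$ times that of $H'$. Hence $\phi(W+e)\le(1+4\pi)\phi(W)$.

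Given the metric and any other weak answers, a pair $e\notin I$ thus belongs to $W$ with some probability $p_e\le p$. When $e$ is first queried and is corrupted, the adversary answers $1$ with probability $p_e/p$. Otherwise it answers truthfully. This legal oracle generates the required law of $W$.

**Information.** Give the algorithm $W$, whose law does not depend on $\zeta$. Simulate a strong query at $e\in W$ by reading the bit that says whether $e\in H$. If this is a newly read $1$, explore the component of $e$ in $H$ and read all incident bits. This determines the answer to the query.

The exploration is dominated by two branching processes of mean at most $\frac12$, so it reads at most $4v$ bits in expectation. Each strong query therefore reads at most $1+4v\pi\le3$ new bits in expectation.

Each bit contributes $O((\zeta_1-\zeta_0)^2/n)$ to the divergence between the two experiments. The chain rule and Pinsker's inequality give $q(\zeta_1-\zeta_0)^2/n=\Omega(1)$. Hence $q=\Omega(n^3/(t+\sqrt n)^2)$. □
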